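# The Noise Floor of a Field of Junctions: A Square-Root Law for Color Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

The field of junctions of Verbin and Zickler fits $M$ wedges to every $R\times R$ patch of an image, and it penalizes color disagreement between overlapping patches with a weight $\lambda$. We determine how much noise this penalty removes. We study global minimizers for an $L\times L$ periodic grayscale image, with constant wedge colors, fixed $M$, and white Gaussian noise of variance $\sigma^2$. With the model's boundary consistency term switched off, the worst-case mean squared error of the patches, over images that the model describes exactly, is of order

$$\frac{\sigma^2}{R^2}\left(1+\frac{\log R}{\min\{\sqrt{1+\lambda},\,L/R\}}\right).$$

The upper bound extends to an oracle inequality for arbitrary images and any boundary weight. Independent patches therefore lose a factor $\log R$, and for $L\ge R\log R$ color consistency attains the minimax rate precisely when $\lambda$ is at least of order $\log^2R$. The square root comes from spurious thin bars that fade in and out slowly.

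## 1. Introduction

Fitting a small geometric model to each patch is a classical way to find structure in a noisy image. The model must be flexible to be useful, and this has a price: among the many thin bars that can be drawn across a patch, some will line up with the noise. A natural remedy is to ask overlapping patches to agree.

The field of junctions [1] is built on this remedy, and it works remarkably well at low SNR. Yet it seems not to have been asked how much agreement buys, or how strongly it must be enforced. The question is delicate because overlapping patches see the same noise, so they can agree about something that is not there.

We answer it for the model's color consistency term. For global minimizers, in the setting described in the abstract, we prove upper and lower bounds that match up to constants depending only on $M$. They have three consequences.

- Agreement can remove a factor $\log R$ from the worst-case error, and no more.
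- The removable part decays like $\lambda^{-1/2}$ until the image size intervenes. A spurious bar can evade most of the penalty by stretching to length $R\sqrt\lambda$.
- For $\lambda\gtrsim\log^2R$ and $L\ge R\log R$, the field is minimax optimal with no logarithmic loss. This needs no complexity penalty, no knowledge of $\sigma$, and no lower bound on the image's angles, bar widths or contrasts.

Section 3 sets up the estimation problem, and Section 4 states the theorems and sketches their proofs. The central step is deterministic: a thin bar that appears in one patch must continue, almost straight, through a long run of other patches, or else create a definite amount of disagreement. Complete proofs are in the supplement.

## 2. Related Work

**Fields of junctions.** The guarantee in [1] concerns one noiseless patch with a known vertex. The evidence for resilience to noise is experimental, as it is for the learned and volumetric successors [2, 3]. Sarkar and Baichoo [4] study the recovery of junction geometry under unknown blur. We know of no earlier risk bound for the coupled field.

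**Denoising with geometric pieces.** Wedgelets [5] and their generalizations [6] use a complexity penalty and pay a logarithm for each piece. The same counting argument gives $\sigma^2R^{-2}\log R$ here, whatever the value of $\lambda$. Such logarithms can sometimes be removed by redesigning the penalty [7], and sometimes they are unavoidable, as for step functions with three or more pieces [8]. In our setting, agreement alone removes the logarithm.

**Patch agreement.** Agreement between overlapping patches is enforced softly in EPLL [9] and exactly in PACO [10]. For junctions, we find the risk along the whole path from independent patches to exact agreement.

**Faint curves.** Searching noise for line segments or curves is known to raise the detection threshold [11, 12]. We borrow two devices from this literature: a graph of thin strips joined by good continuation [13], and a union bound over connected clusters [14]. What is new is the link between the size of a cluster and the consistency penalty.

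## 3. Field of Junctions as an Estimator

### 3.1. Objective

Fix $M\ge2$. A *junction* is a real function on the plane that is constant on each of the wedges cut out by $M$ rays from a common vertex. The vertex may lie anywhere, and rays may coincide. The lines carrying the rays are its *boundary lines*.

The image domain is an $L\times L$ torus of unit pixels. To simplify bookkeeping, we assume throughout that $R$ is a multiple of $30$ and $L$ is a multiple of $2R$. We observe $I=f+\xi$, where $f$ is square integrable and $\xi$ is constant on pixels, with independent $\mathcal N(0,\sigma^2)$ values. Norms and inner products are those of $L^2$, and a subscript restricts them to a set.

A *field* $u$ assigns a junction $u_z$ to the $R\times R$ patch $Q_z$ centered at each integer point $z$. Its global color map and its disagreement are

$$\bar u=R^{-2}\sum_z u_z1_{Q_z},\qquad V(u)=R^{-2}\sum_z\|u_z-\bar u\|_{Q_z}^2 .$$

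For every function $g$,

$$R^{-2}\sum_z\|u_z-g\|_{Q_z}^2=\|\bar u-g\|^2+V(u).\tag{1}$$

So the objective of [1, Problem (9)], divided by $L^2R^2$, is

$$\Phi_I(u)=L^{-2}\Big(\|\bar u-I\|^2+(1+\lambda)V(u)\Big)+P(u).$$

Here $\lambda\ge0$ is the color weight, called $\lambda_C$ in [1], and $P$ is the boundary consistency term. It satisfies $0\le P\le\lambda_B$, where $\lambda_B$ is the boundary weight. We allow $P$ to be any nonnegative function of the field that does not depend on the data.

The infimum need not be attained. We call a measurable estimate $\hat u$ a *$\tau$-minimizer* if $\Phi_I(\hat u)\le\inf\Phi_I+\tau$.

### 3.2. Error

Contours and vertices are read from individual junctions, so we measure error patch by patch:

$$\operatorname{Err}(u)=(LR)^{-2}\sum_z\|u_z-f\|_{Q_z}^2 .$$

By (1), $L^{-2}\|\bar u-f\|^2\le\operatorname{Err}(u)\le\Phi_f(u)$. We write

$$\Lambda=1+\lambda,\qquad n=\min\{\sqrt\Lambda,\,L/R\},\qquad \Gamma=1+\frac{\log R}{n}.$$

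Constants $c,C>0$, including those hidden in $\lesssim$ and $\asymp$, depend only on $M$.

## 4. Analysis

### 4.1. Upper Bound

**Theorem 1.** *For every $f$, $\lambda$ and $P$, every $\tau$-minimizer satisfies*

$$\mathbb E\operatorname{Err}(\hat u)\le\mathbb E\,\Phi_f(\hat u)\le2\inf_u\Phi_f(u)+C\,\frac{\sigma^2\Gamma}{R^2}+2\tau .$$

*Proof sketch (complete proof in Section S1).* We compare a fitted junction with a fixed one, after peeling off the thin wedges that the fixed junction does not account for. The remainder overfits by only $O(\sigma^2)$. The peeled wedges of nearby patches link into clusters, and locating a cluster costs $\log R$ once, plus a constant for each member. Clusters with at least $n$ members therefore cost $O(\Gamma)$ per member. A smaller cluster of very thin wedges contains a bar that ends too soon, and the disagreement term pays for it.

### 4.2. Lower Bound

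**Theorem 2.** *There are $c>0$ and $\lambda_0$, depending only on $M$, with the following property. Let $f=0$ and $\tau+\sup P\le c\,\sigma^2\Gamma/R^2$. Then every $\tau$-minimizer satisfies*

$$\mathbb E\operatorname{Err}(\hat u)\ge c\,\sigma^2\Gamma/R^2 .$$

*If $\lambda\ge\lambda_0$, the same bound holds for the mean squared error of its global color map.*

*Proof sketch (complete proof in Section S2).* In each rectangle of size about $nR\times R$, draw a bar along the best of the $R$ pixel rows, with contrast that rises and falls linearly. Each bar lowers the unnormalized objective by order $\sigma^2\log R$. A scaling argument shows that a field can do this well only by being far from zero.

Since $P\le\lambda_B$, Theorem 2 applies to the full objective of [1] whenever its parameters and $\tau$ are fixed and $\sigma$ is large enough.

### 4.3. Choosing the Weight

Let $\mathcal P$ be the set of images whose every patch is a junction or an $L^2$ limit of junctions. The limits include bars with parallel sides.

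**Corollary 3.** *Let $P=0$ and $\tau\le c\,\sigma^2/R^2$. Then every $\tau$-minimizer satisfies*

$$\sup_{f\in\mathcal P}\mathbb E\operatorname{Err}(\hat u)\asymp\sigma^2\Gamma/R^2 .$$

*If $L\ge R\log R$, the minimax mean squared error over $\mathcal P$ is of order $\sigma^2/R^2$, and $\hat u$ attains this order if and only if $1+\lambda\gtrsim\log^2R$.*

*Proof.* We have $0\in\mathcal P$, and $\inf\Phi_f=0$ for every $f\in\mathcal P$, so the first claim follows from the two theorems.

Now place $(L/2R)^2$ pixel-aligned squares of side $R$ with period $2R$, and give them arbitrary colors on a zero background. Each patch sees a corner, an edge or a constant, so these images form a linear subspace contained in $\mathcal P$. The minimax risk of this Gaussian location model is $\sigma^2/(4R^2)$ per pixel. The remaining claims follow. ∎

## 5. Limitations

The results concern the global optimum, and we do not show that the algorithm of [1] reaches it. We have not optimized the constants or their dependence on $M$, and we report no experiments. The lower bound does not cover a dominant boundary term. Finally, we use the integral objective as written in [1]. If integrals are replaced by samples at pixel centers, a very thin wedge can isolate one pixel at no cost in color consistency, and our upper bound proof does not apply.

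## References

[1] D. Verbin and T. Zickler. Field of junctions: Extracting boundary structure at low SNR. *ICCV*, 2021. arXiv:2011.13866.

[2] M. G. Polansky et al. Boundary attention: Learning curves, corners, junctions and grouping. arXiv:2401.00935.

[3] N. Moeini, N. Kim, J. Romberg and S. Fridovich-Keil. 3D field of junctions: A noise-robust, training-free structural prior for volumetric inverse problems. arXiv:2603.02149.

[4] S. Sarkar and S. Baichoo. Junction geometry survives an unidentifiable blur. arXiv:2610.23912.

[5] D. Donoho. Wedgelets: Nearly minimax estimation of edges. *Ann. Statist.*, 1999.

[6] L. Demaret, F. Friedrich, V. Liebscher and G. Winkler. Complexity $L^0$-penalized M-estimation: Consistency in more dimensions. arXiv:1301.5492.

[7] L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields*, 2007.

[8] C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 2020.

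[9] D. Zoran and Y. Weiss. From learning models of natural image patches to whole image restoration. *ICCV*, 2011.

[10] I. Ramírez. PACO: Global signal restoration via patch consensus. arXiv:1808.06942.

[11] E. Arias-Castro, D. Donoho and X. Huo. Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory*, 2005.

[12] N. Ofir, M. Galun, B. Nadler and R. Basri. Fast detection of curved edges at low SNR. *CVPR*, 2016.

[13] E. Arias-Castro, D. Donoho and X. Huo. Adaptive multiscale detection of filamentary structures in a background of uniform random points. *Ann. Statist.*, 2006.

[14] E. Arias-Castro, E. Candès and A. Durand. Detection of an anomalous cluster in a network. *Ann. Statist.*, 2011.

[15] A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

---

# Supplemental Material

## S1. Complete proof of Theorem 1

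The theorem follows from a bound on how well any field can correlate with noise.

**Proposition.** *For every fixed field $u^*$ and every $\varepsilon\in(0,1]$,*

$$\mathbb E\sup_u\Big\{\langle\xi,\bar u-\bar u^*\rangle-\varepsilon\big(\|\bar u-\bar u^*\|^2+\Lambda V(u)+V(u^*)\big)\Big\}\le C_\varepsilon\,\sigma^2(L/R)^2\,\Gamma ,$$

*where $C_\varepsilon$ depends only on $M$ and $\varepsilon$.*

We prove six lemmas and then combine them.

### S1.1. Blocks

Put $b=R/30$. Divide lengths by $b$ and multiply intensities by $b/\sigma$, which divides all squared norms by $\sigma^2$. The torus now consists of $N\asymp(L/R)^2$ unit *blocks* with independent noise, and $\langle\xi,g\rangle$ is Gaussian with variance at most $\|g\|^2$. On a block $B$ we have $|\xi|\le b\mu_B$, where $\mu_B$ is the largest absolute value of $b^2$ standard Gaussians. Thus $\mathbb E\mu_B^2\lesssim\log R$.

Let $U_B$ be the disc of radius $12$ about the center $x_B$ of $B$. Among the $b^2$ patches centered in $B$, choose one that minimizes $\|u_z-\bar u\|_{Q_z}$, and call its junction $J_B$. This patch contains $U_B$. Define $J_B^*$ from $u^*$ in the same way.

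Let $e_B=\|J_B-\bar u\|_{U_B}$, and let $t_B$ be the least of $1,2,4,\dots$ that is at least $\|J_B-J_B^*\|_{U_B}$. Then

$$\sum_Be_B^2\lesssim V(u),\qquad\sum_Bt_B^2\lesssim N+\|\bar u-\bar u^*\|^2+V(u)+V(u^*).\tag{2}$$

We use one standard chaining bound. Let $\mathcal H$ be a class of functions $J-g$ on $B$, where $J$ ranges over some set of junctions and $g$ is fixed. If $|h|\le\Psi$ almost everywhere for all $h\in\mathcal H$, then

$$\mathbb E\exp\Big(c\sup_{h\in\mathcal H}\langle\xi,h\rangle_B^2\big/\|\Psi\|_B^2\Big)\le2.\tag{3}$$

Indeed, the subgraph of a junction is a Boolean combination of boundedly many half-spaces. So $\mathcal H$ is a VC-subgraph class, with covering numbers at most $(C/r)^C$ at radius $r\|\Psi\|_B$, and the entropy integral gives (3). See [15, Lemma 2.6.18, Theorem 2.6.7 and Corollary 2.2.5].

**Lemma 1.** *There is a random variable $Z_B$ with $\mathbb EZ_B^2\lesssim\log R$ such that $|\langle\xi,J-J'\rangle_S|\le Z_B\|J-J'\|_S$ for all junctions $J,J'$ and all rectangles $S\subset B$.*

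*Proof.* The boundary lines cut $S$ into boundedly many convex polygons $\Pi$, each with at most $2M+4$ sides. By Cauchy–Schwarz, it suffices to bound the supremum of $|\int_\Pi\xi|/|\Pi|^{1/2}$.

If $|\Pi|\le b^{-2}$, this ratio is at most $\mu_B$. Otherwise, round the vertices to a grid of mesh $cb^{-4}$ and take their convex hull $\Pi'$. Then $|\Pi\triangle\Pi'|\le b^{-4}$, so $|\Pi'|\le2|\Pi|$ and the integral changes by at most $\mu_B|\Pi|^{1/2}$. There are at most $R^C$ polygons $\Pi'$, and the bound for a maximum of Gaussians finishes the proof. ∎

For lines $\ell,\ell'$ with signed distance functions $g,g'$, define the metric

$$\rho_B(\ell,\ell')=\min_\pm\sup_B|g\mp g'|.$$

We use two elementary facts repeatedly.

- An affine function that is bounded in absolute value by $h$ on a subset of measure $\mu$ of a unit interval is bounded by $Ch(1+r)/\mu$ within distance $r$ of that interval.
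- For lines that meet $U_B$ and have slopes in $[-3,3]$, $\rho_B$ is comparable to their largest vertical gap over any unit interval of abscissas at bounded distance from $B$.

### S1.2. Peeling thin wedges

Fix $B$ and write $J,J^*,t$ for $J_B,J_B^*,t_B$. Let $x_0$ be the vertex of $J$, and put $D=1+|x_0-x_B|$. The *width* $w(W)$ of a wedge $W$ of $J$ is $D$ times its angle, and $c_W$ is its color. Discard empty wedges, and break ties between widths arbitrarily. Call $W$ *thin* if $w(W)<w_0$, where $w_0=w_0(M)$ is sufficiently small. The widest wedge is never thin.

For a thin wedge $W$ of width $w$, let $W^-$ and $W^+$ be the first wider wedges met when turning around the vertex in the two directions. They may be the same wedge. The *parent* of $W$ is whichever of them is closer to $W$ in color. Define the contrast and amplitude of $W$ by

$$\delta_W=c_W-c_{\mathrm{parent}(W)},\qquad a(W)=|\delta_W|\sqrt w .$$

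Let $S_W$ be the union of $W$ and its descendants. Telescoping along ancestors gives

$$J=\sum_{W\text{ not thin}}c_W1_{S_W}+\sum_{W\text{ thin}}\delta_W1_{S_W}.$$

For thin $W$, let $T_W$ be the wedge with the same bisector and width $(2M+1)w$. A descendant of $W$ is separated from $W$ only by wedges narrower than $W$, so $S_W\subset T_W$. The wedge $T_W$ also contains a part of $W^-$ and a part of $W^+$, each of width $w$, on opposite sides of $W$.

Call $W$ *relevant* if it is thin and $T_W$ meets $B$. In that case, choose axis-parallel coordinates $(s,y)$ centered at $x_B$, with the bisector pointing within $45^\circ$ of the positive $s$ direction. The rays of $T_W$ have slopes in $[-2,2]$. Because $T_W$ meets $B$, the abscissa $s_0$ of the vertex satisfies $s_0\le\frac12$ and $1-s_0\asymp D$.

Hence, for $s\ge1$, the vertical section of $T_W$ has an increasing length $\omega(s)$ with

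$$\omega(1)\asymp w,\qquad\omega(s)\le2s\,\omega(1),\qquad\omega(s+1)\le3\omega(s).$$

Each of $W^-,W,W^+$ occupies at least a fraction $\beta=\beta(M)>0$ of this section.

**Lemma 2.** *There is $K=K(M)$ with the following property. If $W$ is relevant and $a(W)>Kt$, then $J^*$ has boundary lines $\ell,\ell'$ with $\rho_B(\ell,\ell')\asymp w$, and $T_W\cap B$ lies within distance $Cw$ of $\ell$.*

*Proof.* Consider the section of $T_W$ at $s\in[1,2]$. Suppose all its intersections with boundary lines of $J^*$ lie in an interval of length $\beta\omega(s)/3$. One side of that interval contains a third of the section of $W$, together with the flank $W^\pm$ beyond it. Since $J^*$ is constant on that side, the integral of $(J-J^*)^2$ over the section is at least $c\,a(W)^2$.

For large $K$, this can happen for at most half of the values of $s$. For the others, two boundary lines cross the section at least $cw$ apart. One pair $\ell,\ell'$ does so on a set of measure at least $1/(2M^2)$. Both of these lines therefore stay within $Cw$ of the bisector for $|s|\le2$, and the two claims follow. ∎

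Let $d(x)$ be the smaller of $1$ and the distance from $x$ to the boundary lines of $J^*$. Fix a sufficiently small $\gamma=\gamma(M)\le w_0$.

**Lemma 3.** *Let $x\in B$ and $d=d(x)>0$. If a wedge $X$ of $J$ has width at least $\gamma d$ and distance less than $d/2$ from $x$, then $|c_X-J^*(x)|\lesssim t/\sqrt d$.*

*Proof.* In this proof, call a wedge wide if its width is at least $\gamma d$. Let $O$ be the open $d/2$-neighborhood of the unit segment that starts at $x$ and points away from the vertex of $J^*$. Distances to the boundary lines of $J^*$ do not decrease along this segment. So $O$ stays at least $d/2$ from those lines, and $J^*=J^*(x)$ on $O$.

We have $|O|\ge d$, while wedges that are not wide cover an area of at most $C\gamma d\le d/2$ in $O$. Thus some wide wedge meeting $O$ has color within $t\sqrt{2/d}$ of $J^*(x)$. Join it to $X$ by a segment in $O$ that avoids $x_0$. It suffices to prove $|c_{X'}-c_{X''}|\lesssim t/\sqrt d$ for successive wide wedges $X',X''$ along this segment.

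Start where the segment leaves $X'$, and move a distance $r\in[0,1]$ directly away from $x_0$. The signed distance to each boundary line of $J^*$ is affine in $r$, with absolute value at least $d/2$ at $r=0$. So its absolute value is below $d/(32M)$ on a set of measure at most $1/(4M)$. Consequently, for a set of $r\in[\frac12,1]$ of measure at least $\frac14$, the moving point is at least $d/(32M)$ from all these lines.

For each such $r$, take the circular arc about $x_0$ through the moving point that covers width $\gamma d$ of $X'$, the intervening wedges, and width $\gamma d$ of $X''$. Its radius is comparable to $D$, so its length is at most $C\gamma d<d/(32M)$. Hence $J^*$ is constant on it. Integrating in polar coordinates gives $t^2\gtrsim\gamma d\,|c_{X'}-c_{X''}|^2$. ∎

Call $W$ *free* if it is relevant and $a(W)\le Kt$. Peeling off the free wedges leaves the junction

$$F_B=J-\sum_{W\text{ free}}\delta_W1_{S_W}.$$

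**Lemma 4.** *There is a function $\Psi_t$, depending only on $B$, $J^*$ and $t$, such that $\|\Psi_t\|_B\lesssim t$ and $|F_B-J^*|\le\Psi_t$ almost everywhere on $B$.*

*Proof.* Let $\mathcal S$ consist of the number $1$, the nonzero distances $\rho_B(\ell,\ell')$ between boundary lines of $J^*$, and the numbers $t^2/\Delta^2$, where $\Delta$ is a nonzero difference between colors of $J^*$. Set

$$\Psi_t(x)=C\sum_{\kappa\in\mathcal S}\frac t{\sqrt\kappa}\,1\{d(x)\le C\kappa\}.$$

There are boundedly many terms, and each has norm $O(t)$ on $B$.

Take $x\in B$ off all boundary lines, and put $h=F_B(x)-J^*(x)$. Let $X_0$ be the wedge containing $x$, and let $X_1,X_2,\dots$ be its successive ancestors. Their widths increase, and the thin ones are relevant. For $j\ge1$, the point $x$ is separated from $X_j$ only by wedges no wider than $X_{j-1}$, so $\operatorname{dist}(x,X_j)\le Mw(X_{j-1})$. Whenever $X_0,\dots,X_{j-1}$ are all free,

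$$|F_B(x)-c_{X_j}|\le\sum_{i\ge j,\ X_i\text{ free}}|\delta_{X_i}|\lesssim\frac t{\sqrt{w(X_j)}}.\tag{4}$$

First let $j$ be the least index with $w(X_j)\ge\gamma d(x)$. All earlier $X_i$ are free, since otherwise Lemma 2 would give $d(x)\le Cw(X_i)<d(x)$. So (4) and Lemma 3 give

$$|h|\lesssim t/\sqrt{d(x)}.\tag{5}$$

Next let $j$ be the least index for which $X_j$ is not free, and put $\kappa=\min\{1,w(X_j)\}$. Either $X_j$ is not thin or Lemma 2 applies to it. In both cases $\kappa$ is comparable to a member of $\mathcal S$, and $d(x)\lesssim\kappa$.

Since $X_j$ passes within distance $1$ of $x$, it has area at least $c\kappa$ in $U_B$. A single color $c^*$ of $J^*$ occupies at least $1/M$ of that area. Together with (4), this gives $|F_B(x)-c^*|\le C't/\sqrt\kappa$.

If $|h|\le2C't/\sqrt\kappa$, then $|h|\le\Psi_t(x)$. Otherwise $\Delta=|c^*-J^*(x)|$ lies between $|h|/2$ and $3|h|/2$. In that case (5) gives $d(x)\lesssim t^2/\Delta^2$, and the term of $\Psi_t$ indexed by $t^2/\Delta^2$ dominates $|h|$. ∎

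### S1.3. Thin wedges persist

Let $W$ be a relevant wedge of $J_B$, with width $w$ and amplitude $a>0$. Lift the image periodically to the plane and use the coordinates above. Put $B_0=B$. For $k\ge1$, let $B_k$ be the block containing the point of the bisector with abscissa $k$.

**Lemma 5.** *There are $\eta,w_1>0$, depending only on $M$, with the following property. Suppose that the integer $m\ge1$ satisfies*

$$mw\le w_1,\qquad m\sum_{k=0}^me_{B_k}^2\le\eta\,a^2 .$$

*Then for $1\le k\le m$, the junction $J_{B_k}$ has two boundary lines that, for $s\in[k,k+1]$, lie within vertical distance $2\omega(s)$ of the bisector and at least $c\,\omega(s)$ from each other.*

*Proof.* **Setup.** Define

$$\varphi(v)=\min\big\{1,\ \operatorname{dist}(v,\{c_{W^-},c_{W^+}\})/|\delta_W|\big\},\qquad g_k=\varphi\circ J_{B_k}.$$

Parametrize the section of $T_W$ at $s$ affinely as $y=A_0(s,\theta)$, with $\theta\in[0,1]$. The profile $q_0(\theta)=g_0(s,A_0(s,\theta))$ does not depend on $s\ge1$. It takes the values $0,1,0$, in this order, on three intervals of length at least $\beta$. Put

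$$\epsilon_k=\frac{e_{B_k}+e_{B_{k+1}}}a+\frac{\sqrt\eta}m,\qquad\text{so that}\qquad m\sum_{k<m}\epsilon_k^2\le10\eta .$$

We construct maps $A_k(s,\theta)$, affine in each variable separately, and step functions $q_k$ with at most $M$ jumps. They will satisfy $g_k(s,A_k(s,\theta))=q_k(\theta)$ for $s\in[k+1,k+2]$, as well as

$$|A_{k+1}-A_k|\le C(s-k)\,\epsilon_k^2\,\omega(k+1)\quad\text{for }s\ge k+1,\ \theta\in[0,1],\tag{6}$$

$$\|q_{k+1}-q_k\|_{[0,1]}\le C\epsilon_k,\tag{7}$$

with $C$ independent of $\eta$.

Suppose the construction has reached index $k$. Summing (6) gives $|A_k-A_0|\le C\eta\,\omega(s)$ for $s\in[k,k+3]$. Summing (7) and using Cauchy–Schwarz gives $\|q_k-q_0\|_{[0,1]}\le C\sqrt\eta$. For small $\eta$ we therefore have

$$|A_k-A_0|\le\frac{\omega(s)}{10}\quad(\max\{k,1\}\le s\le k+3),\qquad\|q_k-q_0\|_{[0,1]}^2\le\frac\beta{100}.\tag{8}$$

Let $k<m$. For small $w_1$, the region swept by $A_k$ over $[k+1,k+2]\times[0,1]$ lies in $U_{B_k}\cap U_{B_{k+1}}$. There $\partial_\theta A_k\asymp\omega(s)\gtrsim w$. Since $\varphi$ is $1/|\delta_W|$-Lipschitz,

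$$\int_{k+1}^{k+2}\!\!\int_0^1\big|g_{k+1}(s,A_k(s,\theta))-q_k(\theta)\big|^2\,d\theta\,ds\lesssim\epsilon_k^2.\tag{9}$$

**Finding two lines.** By (8), $q_k$ has three constant pieces in $[0,1]$ of length at least $\beta'=\beta/(2M+2)$, with values at most $\frac13$, at least $\frac23$, and at most $\frac13$, in this order. Let $h=C_1\epsilon_k^2$, where $C_1$ is a large constant, and call a piece long if its length is at least $h$. For small $\eta$, these three pieces are long.

From the first to the second of them, some two successive long pieces differ in value by at least $1/(3M)$. So there is an interval $G$ of length at most $(M+2)h$ whose two end parts of length $h$ carry these two values. Let $\theta_1\in G$ separate the two long pieces.

If no boundary line of $J_{B_{k+1}}$ meets the segment $\{s\}\times A_k(s,G)$, the inner integral in (9) is at least $h/(18M^2)$. For large $C_1$, this excludes at most half of the values of $s$. Hence one boundary line $y=\ell_1(s)$ meets the segment for a set of $s$ of measure at least $1/(2M)$. It follows that

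$$|\ell_1(s)-A_k(s,\theta_1)|\lesssim(s-k)\,\epsilon_k^2\,\omega(k+1)\qquad(s\ge k+1).$$

The same argument on the other side of the middle piece gives $\ell_2$ and $\theta_2$, with $\theta_2-\theta_1\ge\beta'$.

**Updating.** Let $A_{k+1}$ be affine in $\theta$, with $A_{k+1}(s,\theta_i)=\ell_i(s)$ for $i=1,2$. This gives (6). In particular $\partial_\theta A_{k+1}\asymp\omega(s)$ for $s\in[k+1,k+3]$, so $\ell_1$ and $\ell_2$ do not meet over this range.

Both lines pass through the vertex of $J_{B_{k+1}}$. So the abscissa of that vertex lies outside the range, and every line $A_{k+1}(\cdot,\theta)$, being an affine combination of $\ell_1$ and $\ell_2$, passes through it. Therefore $g_{k+1}(s,A_{k+1}(s,\theta))$ is independent of $s\in[k+1,k+3]$. This defines $q_{k+1}$ on $\mathbb R$, with at most $M$ jumps.

For $s\in[k+1,k+2]$ and $\theta\in[0,1]$, we have $A_k(s,\theta)=A_{k+1}(s,\theta')$ with $|\theta'-\theta|\lesssim\epsilon_k^2$. So $g_{k+1}(s,A_k(s,\theta))=q_{k+1}(\theta)$ outside a set of $\theta$ of measure $O(\epsilon_k^2)$. All values lie in $[0,1]$, so (9) implies (7).

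This completes the construction. By (8) at index $k+1$, the lines $\ell_1,\ell_2$ are the required pair for $B_{k+1}$. ∎

### S1.4. Clusters

For each block $B$ and each $w\in\{1,\frac12,\frac14,\dots\}$, fix a maximal $w$-separated set, in the metric $\rho_B$, of lines meeting $U_B$. Lines have two parameters, so this set has $O(w^{-2})$ members, and a ball of radius $rw$ with $r\ge1$ contains $O(r^2)$ of them. A *needle* over $B$ is a triple $\nu=(B,w,\ell)$ with $\ell$ in this set, and $w$ is its width.

Join two needles $(B,w,\ell)$ and $(B',w',\ell')$ if all of the following hold:

- the centers of $B$ and $B'$ are within distance $12$;
- $C_2^{-1}\le w/w'\le C_2$;
- $\rho_B(\ell,\ell')$ and $\rho_{B'}(\ell,\ell')$ are at most $C_2\max\{w,w'\}$.

The resulting graph is deterministic and has bounded degree.

Consider an ordered pair of distinct boundary lines of $J_B$ that meet $U_B$ and are at distance $\rho\le1$ in the metric $\rho_B$. It *activates* a needle over $B$, namely one with $w/2<\rho\le w$ whose line is nearest to the first line of the pair. At most $M^2$ needles over each block are active.

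The two sides of a relevant wedge $W$ activate a needle $\nu(W)$, with width comparable to $w(W)$. Take $w_1$ small and $C_2$ large. Then the pairs of lines in Lemma 5 activate a path that starts at $\nu(W)$ and passes over $B_1,\dots,B_m$.

For $\nu=(B,w,\ell)$, let $Y_\nu$ be the supremum of $w^{-1/2}|\langle\xi,1_X\rangle_B|$ over all wedges $X$ in the plane for which $X\cap B$ lies within distance $C_3w$ of $\ell$. By (3), $\mathbb E\exp(cY_\nu^2)\le2$. For large $C_3$, every relevant $W$ satisfies

$$|\langle\xi,\delta_W1_{S_W}\rangle_B|\lesssim a(W)\,Y_{\nu(W)}.\tag{10}$$

A *cluster* is a connected component of the subgraph of active needles. For a finite set $H$ of needles, let $w(H)$ be its largest width.

**Lemma 6.** *There is a random variable $\Xi$, not depending on $u$, with $\mathbb E\,\Xi\lesssim N$ and the following property. For every field, its clusters $H$ satisfy*

$$\sum_{\nu\in H}Y_\nu^2\le C|H|+C\min\Big\{\log\frac1{w(H)},\ \log R\Big\}+\zeta(H),$$

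*for some numbers $\zeta(H)\ge0$ with $\sum_H\zeta(H)\le\Xi$.*

*Proof.* Let $H$ be a fixed finite connected set with at most $M^2$ needles per block. Hölder's inequality within blocks and independence between blocks give $\mathbb E\exp(c'\sum_HY_\nu^2)\le2^{|H|}$, where $c'=c/M^2$. Define

$$\zeta_B=\sup_H\Big(\sum_{\nu\in H}Y_\nu^2-C|H|-C\log\frac1{w(H)}\Big)_+ ,$$

where the supremum is over such sets that have a widest needle over $B$.

If $d_0$ bounds the degree, at most $d_0^{2m}$ connected sets of size $m$ contain a given needle, as one sees by walking around a spanning tree. For large $C$, therefore,

$$\mathbb Ee^{c'\zeta_B}\lesssim1+\sum_{w\text{ dyadic}}w^{c'C-2}\sum_{m\ge1}\big(2d_0^2e^{-c'C}\big)^m\lesssim1 .$$

This handles clusters with $w(H)\ge b^{-3}$, for which $\log(1/w(H))\le3\log R$.

In every other cluster, each needle satisfies $Y_\nu^2\lesssim wb^2\mu_B^2\le\mu_B^2/b$, and the last quantity has bounded expectation. Each block carries at most $M^2$ active needles, so we can take $\Xi=C\sum_B(\zeta_B+\mu_B^2/b)$. ∎

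### S1.5. Combining the estimates

*Proof of the Proposition.* On each block, write

$$\bar u-\bar u^*=(\bar u-J_B)+(F_B-J_B^*)+(J_B-F_B)+(J_B^*-\bar u^*).$$

The last term depends on neither $u$ nor $\xi$, so its inner product with $\xi$ has mean zero. We bound the other three uniformly in $u$.

**Disagreement.** On $B$ we have $\bar u-J_B=R^{-2}\sum_z(u_z-J_B)1_{Q_z}$, with $O(R^2)$ nonzero terms. Lemma 1, Cauchy–Schwarz, identity (1) and bound (2) give

$$\sum_B\langle\xi,\bar u-J_B\rangle_B\le C\Big(\sum_BZ_B^2\Big)^{1/2}V(u)^{1/2}\le\varepsilon\Lambda V(u)+\frac C{\varepsilon\Lambda}\sum_BZ_B^2 .$$

Since $\Lambda\ge n$, the last term has expectation at most $C_\varepsilon N\Gamma$.

**Peeled junctions.** Let $Z_{B,t}$ be the supremum of $|\langle\xi,F_B-J_B^*\rangle_B|$ over fields with $t_B=t$. Lemma 4 and (3) give $\mathbb EZ_{B,t}^4\lesssim t^4$. Using $(Z-y)_+\le Z^4/y^3$, we obtain

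$$\mathbb E\sup_u\big(\langle\xi,F_B-J_B^*\rangle_B-\varepsilon t_B^2\big)\lesssim\varepsilon^{-3}\sum_{t=1,2,4,\dots}t^{-2}\lesssim\varepsilon^{-3}.$$

**Free wedges.** By (10), we must bound $\sum a(W)Y_{\nu(W)}$ over the free wedges of all blocks. Group these wedges by the cluster $H$ that contains $\nu(W)$, and write $m=|H|$. Choose $w_2>0$ so that $w(H)\le w_2/m$ implies $mw(W)\le w_1$ for every wedge in the group. Call $H$ *short* if $m<n$ and $w(H)\le w_2/m$.

Suppose $H$ is not short. Then either $\log R\le(m/n)\log R$ or $\log(1/w(H))\lesssim m$. So Lemma 6 gives $\sum_HY_\nu^2\le Cm\Gamma+\zeta(H)$. Free wedges have $a(W)\le Kt_B$, and cluster sizes sum to at most $M^2N$. All such clusters together therefore contribute at most

$$\varepsilon\sum_Bt_B^2+C_\varepsilon(N\Gamma+\Xi).$$

Now suppose $H$ is short. Let $e(H)^2$ be the sum of $e_B^2$ over blocks within distance $12$ of a block carrying a needle of $H$. We claim that every wedge in the group satisfies

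$$a(W)^2\le\eta^{-1}m\,e(H)^2.\tag{11}$$

Assume this fails for $W$. The blocks $B_0,\dots,B_m$ associated with $W$ are distinct on the torus, because $m<L/R$. They cannot all carry needles of $H$, so let $B_k$, with $1\le k\le m$, be the first that does not. All of $B_0,\dots,B_k$ are counted in $e(H)^2$. Lemma 5, with $k$ in place of $m$, gives an active path from $\nu(W)$ to a needle over $B_k$. That needle belongs to $H$, a contradiction.

The group has $O(m)$ wedges, and each needle serves at most $M$ of them. By (11), the group contributes at most

$$Cm\,e(H)\Big(\sum_HY_\nu^2\Big)^{1/2}\le\varepsilon\Lambda\,e(H)^2+\frac{Cm^2}{\varepsilon\Lambda}\big(m+\log R+\zeta(H)\big).$$

Since $m^2/\Lambda\le m/n\le1$, the last term is at most $C_\varepsilon(m\Gamma+\zeta(H))$. Each block is counted in boundedly many sums $e(H)^2$, so $\sum_He(H)^2\lesssim V(u)$. Thus the short clusters contribute at most $C\varepsilon\Lambda V(u)+C_\varepsilon(N\Gamma+\Xi)$.

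Add the three bounds, apply (2), replace $\varepsilon$ by a small constant multiple of itself, and undo the rescaling. ∎

*Proof of Theorem 1.* Fix $u^*$, and let $S$ be the supremum in the Proposition with $\varepsilon=1/12$. Expanding $\Phi_I(\hat u)\le\Phi_I(u^*)+\tau$ gives

$$\Phi_f(\hat u)\le\Phi_f(u^*)+2L^{-2}\langle\xi,\bar{\hat u}-\bar u^*\rangle+\tau .$$

The quantity multiplied by $\varepsilon$ in the Proposition is at most $2L^2(\Phi_f(u)+\Phi_f(u^*))$. Hence

$$\tfrac23\Phi_f(\hat u)\le\tfrac43\Phi_f(u^*)+2L^{-2}S+\tau .$$

Take expectations, and then the infimum over $u^*$. ∎

## S2. Complete proof of Theorem 2

We return to the original units. Put $T=\sigma^2(L/R)^2\Gamma$ and

$$G(p,q)=\sup_u\big\{2\langle\xi,\bar u\rangle-p\|\bar u\|^2-qV(u)\big\}.$$

Scaling all colors shows that $G(p,q)=p^{-1}G(1,q/p)$.

**Lemma 7.** $\mathbb E\,G(1,\Lambda)\ge c_1T$ *for some $c_1=c_1(M)>0$.*

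*Proof.* Project $\xi$ onto the subspace of squares used in Corollary 3. This gives a field with $V=0$, so $\mathbb EG(1,\Lambda)\ge\sigma^2(L/2R)^2$. It remains to obtain the term $(\log R)/n$.

Take $L/(2R)$ horizontal bands of $R$ pixel rows, separated by gaps of $R$ rows. We choose profiles along the bands in one of two ways.

- If $\sqrt\Lambda<L/R$, put $k=\lceil\sqrt\Lambda\rceil$. In each band choose $\lfloor L/(kR)\rfloor$ disjoint intervals of length $kR$, each supporting a symmetric tent function of height $1$.
- Otherwise put $k=L/R$, and use the constant function $1$ around each band.

Index these profiles as $\psi_i$. In both cases $k\asymp n$, and there are at least $c(L/R)^2/n$ profiles.

For each $i$, choose a row $r_i$ in its band and a height $\alpha_i$. For $z=(z_1,z_2)$, set

$$u_z(s,y)=\sum_i\alpha_i\,\psi_i(z_1)\,1\{y\in r_i\}\quad\text{on }Q_z .$$

At most one term is nonzero on each patch. A strip is an $L^2(Q_z)$ limit of wedges whose vertices recede to infinity, so this choice is admissible in the supremum.

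By (1), $\|\bar u\|^2\lesssim kR\sum\alpha_i^2$. For constant profiles, $V(u)=0$. For tents, $|\psi_i(z_1)-\psi_i(s)|\le1/k$ on $Q_z$. Applying (1) with $g=\sum_i\alpha_i\psi_i(s)1\{y\in r_i\}$ then gives $V(u)\lesssim k^{-2}\cdot kR\sum\alpha_i^2$. In both cases,

$$\|\bar u\|^2+\Lambda V(u)\le C_4kR\sum_i\alpha_i^2 .$$

Moreover, $\langle\xi,\bar u\rangle=\sum_i\alpha_iX_{i,r_i}$, where $X_{i,r}$ is the integral along row $r$ of $\xi$ times the $R$-point moving average of $\psi_i$. For fixed $i$, these are $R$ independent centered Gaussians with variance of order $\sigma^2kR$.

Choose $r_i$ to maximize $|X_{i,r}|$, and put $\alpha_i=X_{i,r_i}/(C_4kR)$. Each profile then contributes at least $\max_rX_{i,r}^2/(C_4kR)$, whose expectation is at least $c\,\sigma^2\log R$. Summing over profiles proves the lemma. ∎

*Proof of Theorem 2.* Since $f=0$, the field $\hat u$ attains $G(1,\Lambda)$ up to an error of at most $\tau'=L^2(\tau+\sup P)$. We may assume $\tau'\le c_1T/4$.

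Let $1\le p\le\Lambda$. Replacing $\Lambda$ by $\Lambda/p$ multiplies $\Gamma$ by at most $\sqrt p$. So the Proposition, with $u^*=0$ and $\varepsilon=\frac12$, gives

$$\mathbb E\,G(p,\Lambda)=p^{-1}\,\mathbb E\,G(1,\Lambda/p)\le Cp^{-1/2}T .$$

Fix $p=p(M)>1$ with $Cp^{-1/2}\le c_1/2$.

Suppose first that $\Lambda\ge p$. Using $\hat u$ as a competitor for $G(p,\Lambda)$ gives

$$(p-1)\|\bar{\hat u}\|^2\ge G(1,\Lambda)-G(p,\Lambda)-\tau' .$$

The right side has expectation at least $c_1T/4$. This proves both claims for $\lambda\ge\lambda_0=p-1$.

If $\Lambda<p$, use $\hat u$ as a competitor for $G(2,2\Lambda)=\frac12G(1,\Lambda)$. Then

$$pL^2\operatorname{Err}(\hat u)\ge\|\bar{\hat u}\|^2+\Lambda V(\hat u)\ge\tfrac12G(1,\Lambda)-\tau' ,$$

and the right side again has expectation at least $c_1T/4$. ∎
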